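# Hypothesis testing with finite statistics: an exact condition for independent observations

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Independent observations $X_n$ have laws $P_n$ under $H_0$ and $Q_n$ under $H_1$, where $P_n$ and $Q_n$ are mutually absolutely continuous but otherwise arbitrary. Only an $m$-valued statistic $T_n=f_n(T_{n-1},X_n)$ is kept, and the decision is a function of $T_n$ and $n$. Put $L_n=\log(dQ_n/dP_n)$ and $N(\varepsilon)=\sum_n[Q_n\{L_n>\varepsilon\}+P_n\{L_n<-\varepsilon\}]$. For every $m\ge3$, we prove that both error probabilities can be made to tend to zero if and only if
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\,(\log^+N(\varepsilon))^{m-2}=\infty .$$
For $m=2$, with randomization allowed, the condition is $N\equiv\infty$.

We also strengthen Cover's four-state test of $p>p_0$ against $p<p_0$. For independent coins with biases $p_n$, a single four-state algorithm decides whether $(p_n-p_0)(\log n)^2$ tends to $+\infty$ or to $-\infty$. No four-state algorithm resolves $p_n=p_0\pm K(\log n)^{-2}$, however large $K$ is. Finally, under a symmetry condition on the likelihood ratios, we find the exact memory needed to make only finitely many mistakes among $M$ hypotheses.

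**1. Introduction and discussion of earlier work.** An *$m$-state algorithm* consists of an initial state $T_0$, updating rules
$$T_n=f_n(T_{n-1},X_n)\in\{1,\dots,m\},\tag{1.1}$$
and decisions $\varphi_n(T_n)$. Write $\alpha_n$ and $\beta_n$ for its error probabilities at time $n$ under $H_0$ and $H_1$. The algorithm *resolves* the hypotheses if $\alpha_n+\beta_n\to0$. The decision rule may depend on $n$; Section 5 considers the cost of forbidding this.

A *randomized* algorithm is one drawn at random, independently of the data and the hypothesis. Its value of $\alpha_n+\beta_n$ is an average, so any lower bound valid for all deterministic algorithms applies to it too.

For identically distributed observations the question of how many states are needed is well understood. Cover [5] proved that two states suffice when the log likelihood ratio is unbounded in both directions, and that four states resolve $p>p_0$ against $p<p_0$ for a coin. Koplowitz [10] showed that $M+1$ states are necessary and sufficient for $M$ coins of fixed biases. That two states fail for bounded likelihood ratios is proved in [11] and [6]. Two-state rules under varying contamination of a fixed pair of laws are studied in [7].

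Thus three states suffice for any fixed pair of distinct laws. We ask what $m$ states can do when the laws vary with $n$. With $P_n,Q_n,L_n$ as in the Summary, define
$$N_+(\varepsilon)=\sum_nQ_n\{L_n>\varepsilon\},\qquad N_-(\varepsilon)=\sum_nP_n\{L_n<-\varepsilon\},\qquad N=N_++N_-.\tag{1.2}$$
With unlimited memory, Kakutani's theorem [9] says that the hypotheses can be resolved exactly when the squared Hellinger distances between $P_n$ and $Q_n$ have infinite sum. This is equivalent to $\int_0^1\varepsilon N(\varepsilon)\,d\varepsilon=\infty$.

The same function $N$ settles the question for each finite memory. Say that a nonincreasing function $F:(0,\infty)\to[0,\infty]$ satisfies
$$\begin{aligned}C_0&\quad\text{if } F(\varepsilon)=\infty\text{ for every }\varepsilon>0,\\ C_d&\quad\text{if }\limsup_{\varepsilon\downarrow0}\varepsilon(\log^+F(\varepsilon))^d=\infty\qquad(d=1,2,\dots).\end{aligned}\tag{1.3}$$
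Each $C_d$ implies $C_{d+1}$. Also, $N$ satisfies $C_d$ if and only if at least one of $N_+,N_-$ does. Theorems 1 and 2 show that **$d+2$ states resolve the hypotheses if and only if $N$ satisfies $C_d$**, with randomization used only when $d=0$. For a fixed pair of distinct laws, $C_1$ always holds, and $C_0$ says that the log likelihood ratio is unbounded.

The closest quantitative work concerns the *coin problem* of Brody and Verbin [3]. Steinberger [12] proved that $m$ states and $n$ tosses distinguish a fair coin from one of bias $\frac12+\varepsilon$ with constant advantage only if $\varepsilon$ is at least of order $(\log n)^{-(m-2)}$, and that this order is sharp. Cohen, Ganor and Raz [4] extended the bound to dependent tosses. The exponent $m-2$ is therefore due to Steinberger.

The resulting bound on the advantage is $O(\varepsilon(\log n)^{m-2})$; see [1]. It does not give our converse. It says nothing when $\varepsilon(\log n)^{m-2}$ is a large constant, and it involves one horizon and one bound on the bias. We must keep the error away from zero for every such constant, with possibly unbounded likelihood ratios and infinitely many scales mixed in any order.

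Our algorithms combine Cover's alternating blocks with the familiar amplification by alternating conjunctions and disjunctions ([13], [2]). The converse borrows the collision lemma and the idea of random restriction from [3]. Its new step is to treat the whole stretch between two collisions as a single observation. This removes one state while losing only a factor of two in the error bound.

**2. Learning when the condition holds.** A *run of depth $0$* is an event $\{X_n\in A\}$; it occupies the time $n$. A *list* is a finite sequence of runs occupying disjoint time intervals, in increasing order. The list *fires* if at least one of its runs occurs. The event that a list of runs of depth $j$ does not fire is a *run of depth $j+1$*, and it occupies the least interval containing theirs. Cover's strings of consecutive ones or zeros are runs of depth $1$.

A run of depth $j$ can be checked by a register with values $0,\dots,j$. By this we mean that the register starts at $0$, and that the outcome is determined by the last observation and the value of the register just before it. This is clear for $j=0$. For depth $j+1$, check the constituent runs in turn using the values $0,\dots,j$. If one occurs, move to the value $j+1$ and stay there.

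Our algorithms store a pair $(D,B)$, where $D\in\{0,1\}$ is the current decision and $B$ is the register. A *trial of $H_i$* on a run does nothing if $D\ne i$. If $D=i$, it checks the run, switches $D$ if the run has occurred, and returns $B$ to $0$. A trial on a list consists of trials on its runs in turn. Unused observations are ignored.

Suppose all runs have depth at most $d$. During a trial of $H_i$ we have $B=0$ unless $D=i$. Hence $(D,B)$ has at most $d+2$ possible values at each time, and numbering them gives a $(d+2)$-state algorithm.

We need two elementary facts. First, suppose independent events have probabilities $u_l<1$ under one law and $v_l\le e^{-g}u_l$ under another, where $g>0$. Let $h=-\sum\log(1-u_l)$. Convexity of $-\log(1-x)$ gives $-\sum\log(1-v_l)\le e^{-g}h$, and so
$$\log\frac{\prod(1-v_l)}{\prod(1-u_l)}\ \ge\ h(1-e^{-g})\ \ge\ \tfrac12h\min(g,1).\tag{2.1}$$
Second, if $0<a_k\le1$, $\sum a_k=\infty$ and $b_k/a_k\to0$, then
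$$0\le x_k\le(1-a_k)x_{k-1}+b_k\quad\text{implies}\quad x_k\to0.\tag{2.2}$$
Indeed, for each $\theta>0$ we eventually have $x_k-\theta\le(1-a_k)(x_{k-1}-\theta)$.

**Theorem 1.** *Let the observations be independent, with $P_n$ and $Q_n$ mutually absolutely continuous. Suppose $N$ satisfies $C_d$, where $d\ge0$.*

(i) *Some $(d+2)$-state algorithm resolves the hypotheses. It may be taken deterministic if $d\ge1$, and randomized if $d=0$.*

(ii) *Some deterministic $(d+3)$-state algorithm makes only finitely many mistakes, with probability one, under each hypothesis.*

**Proof.** We first establish the following statement.

$(*)$ *Suppose $N_+$ satisfies $C_d$. Let $H$ be $H_1$ for even $d$ and $H_0$ for odd $d$. For every $\delta>0$ and $n_0$, there is a list of runs of depth $d$, after time $n_0$, which fires with probability at least $1-\delta$ under $H$ and at most $\delta$ under the other hypothesis. If $N_-$ satisfies $C_d$, the same holds with the hypotheses interchanged.*

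By symmetry it is enough to treat $N_+$. Say that a list favors a hypothesis with *gain* $g$ and *weight* $w$ if each run is at least $e^g$ times as probable under it as under the other, and the probabilities under it sum to at least $w$. When $g>0$, none of these probabilities equals one, by mutual absolute continuity.

It suffices to find, for each $G\ge1$, a list of depth $d$ after $n_0$ that favors $H$ with gain $G$ and weight $G$. We can then truncate it when the sum of the probabilities first reaches $G$. The truncated list fires with probability at least $1-e^{-G}$ under $H$, and at most $(G+1)e^{-G}$ otherwise.

For $d=0$, take enough of the events $\{L_n>G\}$ with $n>n_0$. For $d\ge1$, put $\lambda=2(G/\varepsilon)^{1/d}$. By $C_d$ there are arbitrarily small $\varepsilon$ with $\log N_+(\varepsilon)\ge4(d+1)\lambda$. We may therefore fix $\varepsilon<1$ such that
$$\lambda\ge\max(3,2G),\qquad \varepsilon\ge2e^{-\lambda},\qquad N_+(\varepsilon)>n_0+e^{3(d+1)\lambda}.\tag{2.3}$$
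Finitely many of the events $\{L_n>\varepsilon\}$, $n>n_0$, then form a list favoring $H_1$ with gain $\varepsilon$ and weight $e^{3(d+1)\lambda}$.

Consider any list of depth $j$ with gain $g\ge\varepsilon$ and weight $w\ge2\lambda$. Let $u_l$ be its probabilities under the favored hypothesis. Divide it into consecutive groups, closing a group as soon as $-\sum\log(1-u_l)$ reaches $\lambda$, and discard the remainder. The $u_l$ sum to less than $\lambda+1$ in each group and to less than $\lambda$ in the remainder. The number of groups is thus at least
$$(w-\lambda)/(\lambda+1)\ge we^{-\lambda}.$$

For each group form the run of depth $j+1$ that none of its members occurs. Treating the last member separately, we see that under the *other* hypothesis this run has probability at least
$$e^{-\lambda}(1-e^{-g})\ge e^{-\lambda}\varepsilon/2\ge e^{-2\lambda}.$$
By (2.1), the new runs form a list favoring the other hypothesis, with gain and weight
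$$g'=\tfrac12\lambda\min(g,1)\ge\varepsilon,\qquad w'=we^{-3\lambda}.\tag{2.4}$$
Apply this step $d$ times. The weight stays at least $e^{3\lambda}\ge2\lambda\ge G$, and the final gain is at least $\min\{\varepsilon(\lambda/2)^d,\lambda/2\}=G$. This proves $(*)$.

One of $N_+,N_-$ satisfies $C_d$. After renaming the hypotheses if necessary, we may assume that the lists supplied by $(*)$ are likely to fire under $H_1$.

To prove (ii), take two successive such lists in round $k$, with $\delta=2^{-k}$. Try $H_0$ on the first. Then try $H_1$ on the run of depth $d+1$ that the second does not fire. By the Borel–Cantelli lemma, almost surely all but finitely many lists fire under $H_1$, and only finitely many fire under $H_0$. In either case $D$ is eventually correct.

To prove (i), we need a cheaper way of leaving $H_1$. Suppose $d\ge1$. We claim that for $0<\eta<\frac12$ there is, after any given time, a list of depth at most $1$ with
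$$\Pr\{\text{fire}\mid H_0\}\ge\eta^2,\qquad\Pr\{\text{fire}\mid H_1\}\le2\eta.\tag{2.5}$$
Let $A_n=\{L_n\le0\}$, so that $t_n=P_n(A_n)-Q_n(A_n)$ is the variation distance between $P_n$ and $Q_n$. The probabilities of any event after time $n_0$ differ under the two hypotheses by at most $\sum_{n>n_0}t_n$. Hence $(*)$ forces $\sum t_n=\infty$. Note also that $P_n(A_n)\ge t_n$ and $Q_n(A_n)\le1-t_n$.

If $\sum t_n$ diverges over the indices with $P_n(A_n)\le\eta$, list such events $A_n$ until $\sum P_n(A_n)$ first reaches $\eta$. The list fires with probability at least $1-e^{-\eta}\ge\eta^2$ under $H_0$, and at most $2\eta$ under $H_1$.

Otherwise $\sum t_n$ diverges over the indices with $P_n(A_n)>\eta$. Intersect such events until $\prod Q_n(A_n)$ first becomes at most $\eta$. The intersection is a run of depth $1$. In the product $\prod P_n(A_n)$, the last factor exceeds $\eta$, and so does the product of the others. This proves (2.5). When $d=0$, we use instead an auxiliary coin that fires with probability $\eta$.

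In round $k$, try $H_1$ on a list satisfying (2.5) with $\eta_k=(k+4)^{-1/2}$. Then try $H_0$ on a list from $(*)$ with $\delta=2^{-k}$. Under $H_1$, the error probability at any time in round $k+1$ is at most $2^{-k}+2\eta_{k+1}$. Under $H_0$, the error probability $x_k$ at the end of round $k$ satisfies
$$x_k\le(1-\eta_k^2)x_{k-1}+2^{-k},$$
so $x_k\to0$ by (2.2). Throughout round $k+1$ the error probability is at most $x_k+2^{-k-1}$. Thus $\alpha_n+\beta_n\to0$. ∎

**3. The case in which the condition fails.** We begin with likelihood ratios that obey fixed bounds. Let $d\ge0$ and $K>0$. A finite sequence of independent observations, with mutually absolutely continuous laws under the two hypotheses, is of *class $(d,K)$* if there are distinct positive integers $k_i$ such that, almost surely,
$$|L_i|\le r_i:=K(1+\log k_i)^{-d}.\tag{3.1}$$
The $k_i$ may come in any order.

**Lemma.** *There is a constant $c(d,K)>0$ such that every $(d+2)$-state algorithm, on every sequence of class $(d,K)$, has final error probabilities satisfying $\alpha+\beta\ge c(d,K)$.*

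**Proof.** We use induction on $d$. The case $d=0$ is a quantitative form of the remark in [5, Section 3] that the stored Bayes decision eventually stops changing.

Let $u$ and $v$ be the laws of $T_n$ under $H_0$ and $H_1$. The least error sum obtainable from $T_n$ is $e_n=\sum_s\min\{u(s),v(s)\}$, and $e_0=1$. Since $T_{n+1}$ is a function of $(T_n,X_{n+1})$,
$$e_{n+1}\ge\sum_{s=1}^2\int\min\{u(s),v(s)e^{L_{n+1}}\}\,dP_{n+1}\ge e^{-K}e_n.\tag{3.2}$$
Number the states so that $e_n=v(1)+u(2)$. If $e_n\le e^{-K}$, then $u(1)\ge e^Ke_n-u(2)\ge e^Kv(1)$, and likewise $v(2)\ge e^Ku(2)$. The middle expression in (3.2) then equals $e_n$. Consequently $e_n\ge e^{-2K}$ for all $n$, and we take $c(0,K)=e^{-2K}$.

Now let $d\ge1$ and $m=d+2$.

*Reduction to coins.* We use a standard simulation (see, for example, [8]). By (3.1),
$$\mu_i^{+}=\frac{e^{r_i}Q_i-P_i}{e^{r_i}-1},\qquad\mu_i^{-}=\frac{e^{r_i}P_i-Q_i}{e^{r_i}-1}$$
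are probability measures. Let $Y_i$ be independent signs, positive with probability $1/(1+e^{r_i})$ under $H_0$ and $e^{r_i}/(1+e^{r_i})$ under $H_1$. A draw from $\mu_i^{Y_i}$ has law $P_i$ under $H_0$ and $Q_i$ under $H_1$. Any algorithm on the $X_i$ can therefore be simulated by a randomized algorithm on the $Y_i$. It suffices to treat deterministic algorithms on the $Y_i$.

*Collisions.* Following [3], we arrange that at each step either the two maps $f_i(\cdot,+1)$ and $f_i(\cdot,-1)$ coincide, or one of them is not onto.

Fix $i$ and hold all other steps fixed. Let $z(s)$ be the likelihood ratio of the event $\{T_{i-1}=s\}$, taken to be $1$ if the event is impossible. Let $a(t)$ and $b(t)$ be the probabilities of a wrong final decision, under $H_0$ and $H_1$, starting from $T_i=t$. The contribution of the pair $(s,y)$ to $\alpha+\beta$ is
$$\Pr\{T_{i-1}=s,\,Y_i=y\mid H_0\}\,\bigl[a(t)+z(s)e^{yr_i}b(t)\bigr],\qquad t=f_i(s,y).$$
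Let $\tau(z)$ be the least $t$ minimizing $a(t)+zb(t)$. Replacing $f_i(s,y)$ by $\tau(z(s)e^{yr_i})$ does not increase $\alpha+\beta$.

Each set $\{z:\tau(z)=t\}$ is an interval, being defined by linear inequalities. If the new map $f_i(\cdot,y)$ is onto, it must send the state with the $j$th smallest $z(s)$ to the label of the $j$th interval from the left. This description does not involve $y$. Hence the two maps coincide if both are onto.

Make this replacement at each step in turn. Then delete every step whose two maps coincide, absorbing its map into the preceding step or the initial state. If no step remains, $\alpha+\beta=1$. Otherwise each remaining step $i$ has a sign $y_i$ for which $f_i(\cdot,y_i)$ takes at most $m-1$ values. Renumber these steps consecutively, keeping their integers $k_i$.

*Removal of one state.* Put $\rho=1/(2+2e^K)$. Each value of $Y_i$ has probability at least $2\rho$ under both hypotheses, so we may generate the $Y_i$ as follows. Mark each index independently with probability $\rho$, whichever hypothesis holds. At a marked index set $Y_i=y_i$. At an unmarked index draw $Y_i$ from the law obtained by subtracting mass $\rho$ at $y_i$ and renormalizing.

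For $x,x'\ge2\rho$ we have
$$|\log(x-\rho)-\log(x'-\rho)|\le2|\log x-\log x'|.$$
Thus, given the marks, the $Y_i$ are independent with log likelihood ratios bounded in absolute value by $2r_i$.

Condition on the marks, and cut the sequence into segments after each marked index. Regard each segment as one observation. At a cut, the state lies in a known set of at most $m-1$ values. After the last segment only the decision is needed, and it has $2\le m-1$ values. We thus obtain an $(m-1)$-state algorithm on the segments.

Let $\ell_i$ be the length of the segment containing $i$. If $\ell_i\ge2t$ for an integer $t\ge1$, then either $i-t,\dots,i-1$ or $i,\dots,i+t-1$ are all unmarked indices. Therefore $\Pr\{\ell_i\ge2t\}\le2e^{-\rho t}$. Take $t=\lceil3(1+\log k_i)/\rho\rceil$. Since $\sum_k2e^{-3}k^{-3}<\frac12$, with probability at least $\frac12$ we have
$$\ell_i\le8(1+\log k_i)/\rho\quad\text{for every }i.\tag{3.3}$$

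Suppose (3.3) holds. Assign to each segment the least of its integers $k_i$, say $k$. Different segments receive different integers. The log likelihood ratio of the segment has absolute value at most
$$\frac{8(1+\log k)}{\rho}\cdot2K(1+\log k)^{-d}=\frac{16K}{\rho}(1+\log k)^{-(d-1)}.$$
So the segments form a sequence of class $(d-1,16K/\rho)$. The marks have the same law under both hypotheses, and averaging over them proves the lemma with
$$c(d,K)=\tfrac12\,c(d-1,16K/\rho).\qquad∎$$

**Theorem 2.** *Let the observations be independent, with $P_n$ and $Q_n$ mutually absolutely continuous. Suppose $N$ does not satisfy $C_d$, where $d\ge0$. Then there is $c>0$ such that $\alpha_n+\beta_n\ge c$ for every $n$ and every $(d+2)$-state algorithm, randomized or not.*

**Proof.** Take independent $U_n\sim P_n$ and $V_n\sim Q_n$. Let $W_n=(W_n',W_n'')$ be the pair $U_n,V_n$ written in an order chosen by an independent fair coin. Give the algorithm $U_n$ under $H_0$ and $V_n$ under $H_1$. The sequence $W=(W_n)$ has the same law under both hypotheses.

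Let $Y_n\in\{1,2\}$ be the position in $W_n$ of the observation given to the algorithm, and put $\Delta_n=L_n(W_n')-L_n(W_n'')$. Given $W$, the $Y_n$ are independent, and Bayes' formula gives
$$\Pr\{Y_n=1\mid W,H_0\}=\frac1{1+e^{\Delta_n}},\qquad\Pr\{Y_n=1\mid W,H_1\}=\frac{e^{\Delta_n}}{1+e^{\Delta_n}}.\tag{3.4}$$
Conditionally on $W$, we therefore have a $(d+2)$-state algorithm on observations $Y_n$ whose log likelihood ratios are $\pm\Delta_n$.

Let $J(\varepsilon)$ be the number of $n$ with $|\Delta_n|>2\varepsilon$. Then
$$EJ(\varepsilon)\le\sum_n\bigl[P_n\{|L_n|>\varepsilon\}+Q_n\{|L_n|>\varepsilon\}\bigr]\le2N(\varepsilon).\tag{3.5}$$
If $d=0$, the right side is finite for some $\varepsilon$. Each $\Delta_n$ is finite, so $K^*=\sup_n|\Delta_n|$ is almost surely finite.

If $d\ge1$, there are $b>0$ and $j_0$ such that $N(j^{-d})\le e^{bj}$ for all integers $j\ge j_0$. By (3.5),
$$Z=\sum_{j\ge j_0}e^{-(b+1)j}J(j^{-d})$$
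is almost surely finite. In particular $\Delta_n\to0$. The $k$th largest of the $|\Delta_n|$, say $\Delta_{(k)}$, is at most $2j^{-d}$ whenever $j\ge j_0$ and $k>Ze^{(b+1)j}$. It follows that
$$K^*=\sup_k\Delta_{(k)}(1+\log k)^d<\infty\quad\text{almost surely}.$$

In either case choose $K>0$ with $\Pr\{K^*\le K\}\ge\frac12$. On this event $Y_1,\dots,Y_n$ is conditionally of class $(d,K)$ for every $n$: take $k_i$ to be the rank of $|\Delta_i|$ in decreasing order, breaking ties arbitrarily. The Lemma gives $\alpha_n+\beta_n\ge\frac12c(d,K)$. ∎

**Example 1.** Let $X_n$ be independent coins with biases $p_0-\varepsilon_n$ under $H_0$ and $p_0+\varepsilon_n$ under $H_1$, where $\varepsilon_n\ge0$ and the biases are bounded away from $0$ and $1$. Both values of $|L_n|$ lie between fixed multiples of $\varepsilon_n$. Hence each of $N_+,N_-$ satisfies $C_d$ exactly when the function $\#\{n:\varepsilon_n>\varepsilon\}$ does.

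If $\varepsilon_n=(\log n)^{-\gamma}$ for large $n$, with $\gamma>0$, then $m$ states suffice if and only if $m>\gamma+2$. Every additional state thus resolves new problems. If $\varepsilon_n=n^{-\gamma}$ for large $n$, with $0<\gamma\le\frac12$, unlimited memory suffices but no finite memory does.

**Example 2.** Let $X_n$ be independent normal variables with variance $1$ and means $\pm\mu_n$, where $\mu_n=(\log n)^{-\gamma}$ for $n\ge3$ and $\gamma\ge0$. Here
$$N_+(\varepsilon)=N_-(\varepsilon)=\sum_n\Phi\bigl(\mu_n-\varepsilon/(2\mu_n)\bigr).$$
For $\gamma<\frac12$ the series always diverges. For $\gamma=\frac12$ its terms are $n^{-\varepsilon^2/8+o(1)}$, so $C_1$ holds and $C_0$ fails.

For $\gamma>\frac12$, put $t=\varepsilon^{-1/(\gamma-1/2)}$. When $\varepsilon$ is small, the terms with $\log n\le t$ are at least $e^{-t/4}$, and those with $\log n\ge Ct$ are at most $n^{-2}$, for a suitable constant $C$. So $\log N(\varepsilon)$ is of order $t$. In all cases, $m$ states suffice if and only if $m>\gamma+\frac32$. The case $\gamma=0$ corresponds to Cover's two-state normal example.

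**4. The coin with an unknown, vanishing margin.** The algorithm of Theorem 1 depends on the laws being tested. For the composite problem of [5], one algorithm serves for all margins above the critical order, and independence can be dropped.

**Theorem 3.** *Let $0<p_0<1$ and $d\ge1$. There is a deterministic $(d+2)$-state algorithm, depending only on $p_0$ and $d$, with the following properties. Let $X_n\in\{0,1\}$ and $p_n=\Pr\{X_n=1\mid X_1,\dots,X_{n-1}\}$. Let $\varepsilon_n$ be any nonrandom sequence with $\varepsilon_n(\log n)^d\to\infty$. Then, for any $n_1$, the error probability tends to zero under every law in either of the hypotheses*
$$H_1:\ p_n\ge p_0+\varepsilon_n\ \text{ for all }n\ge n_1,\qquad H_0:\ p_n\le p_0-\varepsilon_n\ \text{ for all }n\ge n_1.$$
*If moreover $\varepsilon_n(\log n)^d/\log\log n\to\infty$, then with probability one only finitely many mistakes are made.*

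*Conversely, for any $K>0$, no $(d+2)$-state algorithm resolves two sequences of independent coins whose biases lie in $(0,1)$ and equal $p_0\pm K(\log n)^{-d}$ for large $n$.*

**Proof.** The converse follows from the Lemma, since $|L_n|\le K'(1+\log n)^{-d}$ for some $K'$.

For the construction put $\kappa=\min(p_0,1-p_0)$ and fix $i\ge2$. Let $E_0$ be either $\{X=1\}$ or $\{X=0\}$. Given $E_j$, let $\pi_j$ be its probability for independent tosses of bias $p_0$, and let $s_j$ be the least integer with $(1-\pi_j)^{s_j}\le1/i$. Define $E_{j+1}$ to be the event that none of $s_j$ consecutive copies of $E_j$ occurs. By induction $1-\pi_j\ge\kappa$ for all $j$, and
$$\kappa/i\le\pi_j\le1/i\quad(j\ge1),\qquad s_j\le1+(\log i)/\pi_j\le i^2/\kappa\quad(j\ge0).\tag{4.1}$$

The two choices of $E_0$ give two runs of depth $d$. One, $S_i$, is an increasing event, and the other, $R_i$, is decreasing. In round $i=2,3,\dots$, try $H_0$ on $S_i$ and then try $H_1$ on $R_i$, using consecutive blocks of observations. This takes $d+2$ states. For $d=1$ these are Cover's blocks. By (4.1), every time $n$ in round $i$ satisfies
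$$i-1\le n\le2i(i^2/\kappa)^d.\tag{4.2}$$

We may assume $\varepsilon_n\le\kappa/2$. Let $\varepsilon(i)$ be the least $\varepsilon_n$ in round $i$. By (4.2), $\varepsilon(i)(\log i)^d\to\infty$.

Suppose $H_1$ holds. The decision at each time is a nondecreasing function of the observations. Realize $X_n$ as the indicator of $\{\xi_n\le p_n\}$, with independent uniform variables $\xi_n$. This coupling shows that it suffices to treat independent tosses having bias exactly $p_0+\varepsilon(i)$ throughout round $i$, for all large $i$.

Let $g_j$ be the absolute value of the log ratio of the probabilities of $E_j$ under the biases $p_0+\varepsilon(i)$ and $p_0$. Then $g_0\ge\varepsilon(i)$. Apply (2.1), taking as first law the one that makes $E_j$ more probable. For that law $h\ge-s_j\log(1-\pi_j)\ge\log i$, so
$$g_{j+1}\ge\tfrac12(\log i)\min(g_j,1).$$
For large $i$ it follows that
$$g_d\ge G_i:=\min\{2^{-d}\varepsilon(i)(\log i)^d,\ \tfrac12\log i\}\to\infty.$$
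Since $S_i$ is increasing and $R_i$ is decreasing, (4.1) gives
$$\Pr(S_i)\ge\kappa/i,\qquad\Pr(R_i)\le e^{-G_i}/i.\tag{4.3}$$

The error probability $x_i$ at the end of round $i$ thus satisfies $x_i\le(1-\kappa/i)x_{i-1}+e^{-G_i}/i$. It tends to zero by (2.2). Within round $i$ the error probability is at most $x_{i-1}+e^{-G_i}/i$, which also tends to zero.

Under the stronger assumption on $\varepsilon_n$ we have $G_i/\log\log i\to\infty$. Then $\sum\Pr(R_i)<\infty$ while $\sum\Pr(S_i)=\infty$, and the Borel–Cantelli lemmas show that the decision is eventually correct.

Under $H_0$ the same argument applies with $S_i$ and $R_i$ interchanged. ∎

A constant bias $p\ne p_0$ meets both assumptions already with $d=1$, so Theorem 3 contains the four-state theorem of [5]. The case $d=2$ gives the critical margin for four states.

**5. Finitely many mistakes.** Cover's algorithms have two further properties. They make only finitely many mistakes, with probability one, and their decision rule does not depend on $n$. We now count the states these properties require, allowing $M\ge2$ hypotheses.

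Under $H_i$, let the $X_n$ be independent with laws $P_n^i$, the $M$ laws at each time being mutually absolutely continuous. For $i\ne j$, let $d_{ij}$ be the least $d\ge0$ for which
$$N_{ij}(\varepsilon)=\sum_nP_n^j\{\log(dP_n^j/dP_n^i)>\varepsilon\}$$
satisfies $C_d$. We assume
$$d_{ij}=d_{ji}<\infty\quad\text{for all }i\ne j.\tag{5.1}$$
As Examples 1 and 2 show, the equality is automatic for coins with biases bounded away from $0$ and $1$, and for normal laws with a common variance.

**Theorem 4.** *Under these assumptions, the least number of states of an algorithm that makes only finitely many mistakes, with probability one, under every hypothesis is*
$$M+\max_{i\ne j}d_{ij}.\tag{5.2}$$
*If the decision rule must be independent of $n$, the least number is*
$$\sum_i\Bigl(1+\max_{j\ne i}d_{ij}\Bigr).\tag{5.3}$$
*Both are attained by deterministic algorithms, and randomization lowers neither.*

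**Proof.** By (5.1), both halves of $(*)$ apply to each pair of hypotheses. So for each ordered pair $(i,j)$ and each $\delta>0$, there are arbitrarily late lists of depth $d_{ij}$ that fire with probability at most $\delta$ under $H_i$ and at least $1-\delta$ under $H_j$. Use such a list for a trial which, if $D=i$ and the list fires, changes $D$ to $j$.

In round $k$ take $\delta=2^{-k}$. Go through the targets $j$ in turn, and for each target perform the trials from $i$ to $j$ for all $i\ne j$. Under $H_j$, almost surely, from some round on every list for a trial into $j$ fires and no list for a trial out of $j$ fires. Hence $D$ is eventually equal to $j$.

During a trial from $i$ to $j$, the pair $(D,B)$ has at most $M+d_{ij}$ values, which gives (5.2). Alternatively, keep the pair without renumbering. When $D=i$ the register never exceeds $\max_{j\ne i}d_{ij}$, and the decision is always the first coordinate. This gives (5.3).

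For the lower bounds, consider an $m$-state algorithm with the stated property. We may assume it deterministic, since by Fubini's theorem almost every realization of a randomized one has the same property. Let $m_i$ be the upper limit, as $n\to\infty$, of the number of states with decision $i$ at time $n$. Every decision must be available at all large times. Hence $m_i\ge1$ and $m\ge m_i+M-1$. If the decision rule is fixed, then $m=\sum_im_i$. It therefore suffices to prove
$$m_i\ge1+d_{ij}\qquad(j\ne i).\tag{5.4}$$

Fix $0<\delta<1$. Choose $n_0$ so large that from time $n_0$ on there are at most $m_i$ states with decision $i$, and that under $H_i$ all decisions from time $n_0$ on are correct with probability greater than $1-\delta$. For some state $s$ of positive probability under $H_i$, the latter bound also holds conditionally on $T_{n_0}=s$.

By mutual absolute continuity, $\{T_{n_0}=s\}$ has positive probability under $H_j$ as well. So under $H_j$ the algorithm, started from $s$ at time $n_0$, almost surely reaches a decision other than $i$.

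Now ignore the first $n_0$ observations and start from $s$. As soon as a decision other than $i$ appears, enter a single absorbing state and decide $H_j$. This algorithm has $m_i+1$ states, and at a sufficiently late time both of its error probabilities are at most $\delta$.

Since $\delta$ is arbitrary, Theorem 2 shows that $N_{ij}+N_{ji}$ satisfies $C_{m_i-1}$. One of its two terms then does so, and (5.1) gives (5.4). ∎

For $M$ coins with distinct fixed biases in $(0,1)$, every $d_{ij}$ equals $1$. Then (5.2) is Koplowitz's number $M+1$, while (5.3) is $2M$. In particular, Cover's four states cannot be reduced if both of the further properties are to be kept.

**6. Concluding remarks.** A finite memory must process the observations in the order given, yet $N$ does not depend on that order. By Theorems 1 and 2, rearranging independent observations never changes the number of states needed to resolve two hypotheses. Nor does it help to know the sample size in advance, since the bound in Theorem 2 is uniform over all algorithms and all $n$. For $m\ge3$, randomization does not help either.

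Two questions are not settled here. For two hypotheses without the symmetry in (5.1), let $d$ be the least integer for which $N$ satisfies $C_d$. The memory needed for finitely many mistakes is then $d+2$ or $d+3$, and we have not determined when each value occurs. For $M\ge3$, we have not determined the least memory when only convergence of the error probabilities is required.

**References**

[1] Agrawal, R. (2020). Coin theorems and the Fourier expansion. arXiv:1906.03743.

[2] Amano, K. (2009). Bounds on the size of small depth circuits for approximating majority. *Proc. 36th ICALP*.

[3] Brody, J. and Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. *Proc. 51st IEEE Symp. Foundations of Computer Science* 30–39.

[4] Cohen, G., Ganor, A. and Raz, R. (2014). Two sides of the coin problem. ECCC Report TR14-023.

[5] Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40** 828–835.

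[6] Drakopoulos, K., Ozdaglar, A. and Tsitsiklis, J. N. (2013). On learning with finite memory. *IEEE Trans. Inform. Theory* **59**. arXiv:1209.1122.

[7] Ho, J., Tay, W. P., Quek, T. Q. S. and Chong, E. K. P. (2015). Robust decentralized detection and social learning in tandem networks. arXiv:1501.05847.

[8] Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *Proc. 32nd Internat. Conf. Machine Learning*.

[9] Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

[10] Koplowitz, J. (1975). Necessary and sufficient memory size for $m$-hypothesis testing. *IEEE Trans. Inform. Theory* **21** 44–46.

[11] Papastavrou, J. D. and Athans, M. (1992). Distributed detection by a large team of sensors in tandem. *IEEE Trans. Aerospace Electron. Systems* **28** 639–653.

[12] Steinberger, J. (2013). The distinguishability of product distributions by read-once branching programs. *Proc. 28th IEEE Conf. Computational Complexity*.

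[13] Valiant, L. G. (1984). Short monotone formulae for the majority function. *J. Algorithms* **5** 363–366.
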